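# A Short Proof of the Logarithmic Guarantee in Information Theoretic Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaudhuri and McGregor proved that clustering $n$ arbitrary distributions under the Kullback-Leibler (KL) divergence admits a polynomial-time $O(\log n)$-approximation. Their algorithm runs $k$-means on the square roots of the distributions. Its analysis moves the centers back to the probability simplex and then passes through the Hellinger and Jensen-Shannon divergences.

We show that these intermediate steps can be dropped. A single Taylor estimate charges the KL cost of each point directly to its $k$-means cost. Any $\alpha$-approximation for $k$-means thereby gives a $2\alpha(1+\ln n)$-approximation for KL-clustering. The same estimate gives their guarantee for the maximum-cost objective.

## 1 Introduction

This paper concerns clustering under the divergence

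$$\mathrm{KL}(p,q)=\sum_{i\in[d]}p_i\ln\frac{p_i}{q_i},$$

where a term is $0$ if $p_i=0$, and is $+\infty$ if $p_i>0=q_i$. We are given an integer $k\le n$ and distributions $p^1,\dots,p^n$ on $[d]$, and may choose any $k$ distributions $c^1,\dots,c^k$ as centers. The problems $\mathrm{MTC}_{\mathrm{KL}}$ (minimum total cost) and $\mathrm{MMC}_{\mathrm{KL}}$ (minimum maximum cost) ask us to minimize, respectively,

$$\sum_{j\in[n]}\min_{\ell\in[k]}\mathrm{KL}(p^j,c^\ell)\qquad\text{and}\qquad\max_{j\in[n]}\min_{\ell\in[k]}\mathrm{KL}(p^j,c^\ell).$$

The main theorem of Chaudhuri and McGregor [5, Theorem 8] is a polynomial-time $O(\log n)$-approximation for $\mathrm{MTC}_{\mathrm{KL}}$. We reprove it in full generality: $k$ and $d$ are part of the input, and probabilities may be zero or arbitrarily small.

**Why a logarithm?** In square-root coordinates, the second derivative of KL grows only like the logarithm of the ratio between a point and its center. A nonnegative vector is at most $n$ times the mean of its cluster in every coordinate. So the second derivative is at most $O(\log n)$ wherever we need it, and the proof follows from this observation.

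### 1.1 Prior Work on Clustering

**Euclidean Space:** Constant-factor approximations for $k$-means go back to Jain and Vazirani [11], and can also be obtained by local search [12, 10]. Like [5], we use $k$-means as a subroutine. That paper calls for a $(1+\epsilon)$-approximation, which is NP-hard when $k$ and $d$ are both unrestricted [2], but any constant factor suffices for either proof. For $k$-center, Gonzalez [9] gave a 2-approximation.

**KL-clustering:** Ackermann et al. [1] gave an approximation scheme for fixed $k$ when all probabilities are bounded away from zero. Cicalese and Laber [6] proved that the general problem is APX-hard.

For general inputs, the only earlier proofs of the logarithmic guarantee that we know are the two in [5]. Both use its Lemma 9, which bounds the Hellinger cost of replacing the $k$-means centers by centers on the simplex. Both also use its Lemma 2, a quoted comparison of the Hellinger and Jensen-Shannon divergences. The main proof then decomposes each cluster along a binary tree (Lemma 12 and Claims 13–15, supported by Lemmas 3–6). The other, indicated in a remark, compares KL with Jensen-Shannon under a bounded likelihood ratio (Lemmas 18 and 19).

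**Divergence Inequalities:** Lemma 1 below is classical; see [13, Eq. (16)]. When $y$ is a unit vector, Lemma 2 is a known bound on KL by the Hellinger divergence under a bounded likelihood ratio; see Birgé and Massart [4] and Yang and Barron [14]. To remove the unit-length assumption we use the standard extension of KL to unnormalized vectors [7, 3]. The resulting comparison of cluster costs is, up to a constant, the logarithmic Sobolev inequality for the complete graph [8]. These ideas are not ours, but we prove everything we use.

### 1.2 Our Contributions

The square-root embedding and the reduction to Euclidean clustering are due to [5]. Our simplification is to compare KL with the distance to a center that *need not lie on the unit sphere*, so that the comparison applies to the $k$-means centers as they are.

1. *Minimizing Average Distortion:* We obtain the factor $2\alpha(1+\ln n)$, whereas the constants stated in [5] combine to about $16\alpha\ln n$. The analysis uses only $\ln z\le z-1$ and Taylor's theorem. It needs no Jensen-Shannon divergence, relaxed triangle inequality, tree decomposition or optimality of centroids. It also removes the center-replacement lemma, which would still be needed if one inserted the bound of [4, 14] into the argument of [5].

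2. *Minimizing Maximum Distortion:* The same two lemmas give the $O(\min(\log n,\log d))$ guarantee of [5, Theorem 17].

The main theorem is proved in Sections 2 and 3. Section 5 contains only standard material, namely a proof of the $k$-means subroutine and the rounding of square roots.

**Notation:** We write $\Delta$ for the set of distributions on $[d]$ and $\|\cdot\|$ for the Euclidean norm. Square roots of vectors and inequalities between vectors are taken coordinatewise. For a nonzero vector $y\ge0$, define $\widehat y\in\Delta$ by

$$\widehat y_i=y_i^2/\|y\|^2 .$$

OPT denotes the optimal KL cost of the problem under discussion.

## 2 Information Geometry

We need one inequality in each direction between KL and squared Euclidean distance.

**Lemma 1** *For all $p,q\in\Delta$, we have $\|\sqrt p-\sqrt q\|^2\le \mathrm{KL}(p,q)$.*

**Proof:** We may assume that $\mathrm{KL}(p,q)$ is finite. Since $\ln z\le z-1$,

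$$\mathrm{KL}(p,q)=-2\sum_{i:\,p_i>0}p_i\ln\sqrt{q_i/p_i}\ \ge\ 2-2\sum_i\sqrt{p_iq_i}=\|\sqrt p-\sqrt q\|^2 .\qquad\blacksquare$$

The next lemma makes no assumption on the length of $y$.

**Lemma 2** *Let $p\in\Delta$, $y\in\mathbb R^d$ and $t\ge1$ satisfy $\sqrt p\le t\,y$. Then*

$$\mathrm{KL}(p,\widehat y)\le 2(1+\ln t)\,\|\sqrt p-y\|^2 .$$

**Proof:** Let $\varphi(u)=2u^2\ln u-u^2+1$, with $\varphi(0)=1$. Then $\varphi(1)=\varphi'(1)=0$, and $\varphi''(u)=4(1+\ln u)\le4(1+\ln t)$ on $(0,t]$. By Taylor's theorem, and continuity at $0$,

$$\varphi(u)\le2(1+\ln t)(u-1)^2\qquad\text{for }0\le u\le t .$$

Put $x=\sqrt p$. Coordinates with $y_i=0$ also have $x_i=0$, and we discard them. Since $\ln\|y\|^2\le\|y\|^2-1=\sum_i(y_i^2-x_i^2)$,

$$\mathrm{KL}(p,\widehat y)=\sum_i2x_i^2\ln\frac{x_i}{y_i}+\ln\|y\|^2\ \le\ \sum_iy_i^2\,\varphi\Big(\frac{x_i}{y_i}\Big)\ \le\ 2(1+\ln t)\sum_i(x_i-y_i)^2 .\qquad\blacksquare$$

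## 3 Minimizing Average Distortion

We now prove the main theorem.

**Theorem 3** *Any $\alpha$-approximation algorithm for Euclidean $k$-means yields a $2\alpha(1+\ln n)$-approximation algorithm for $\mathrm{MTC}_{\mathrm{KL}}$. In particular, $\mathrm{MTC}_{\mathrm{KL}}$ can be approximated within $O(\log n)$ in deterministic polynomial time.*

The algorithm has two steps.

1. Run the $k$-means algorithm on $\sqrt{p^1},\dots,\sqrt{p^n}$, obtaining a partition of $[n]$ into at most $k$ clusters.
2. For each cluster $C$, compute the mean $y^C=|C|^{-1}\sum_{j\in C}\sqrt{p^j}$ and output the center $\widehat{y^C}$.

The guarantee of the first step is that, for all $z^1,\dots,z^k\in\mathbb R^d$,

$$\sum_C\sum_{j\in C}\big\|\sqrt{p^j}-y^C\big\|^2\le\alpha\sum_{j}\min_{\ell}\big\|\sqrt{p^j}-z^\ell\big\|^2 .\tag{1}$$

**Proof:** If $j\in C$, then $\sqrt{p^j}\le|C|\,y^C\le n\,y^C$, so Lemma 2 applies with $t=n$. Let $c^1,\dots,c^k$ be optimal KL centers. By Lemma 2, then (1), then Lemma 1,

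$$\begin{aligned}
\sum_C\sum_{j\in C}\mathrm{KL}\big(p^j,\widehat{y^C}\big)
&\le2(1+\ln n)\sum_C\sum_{j\in C}\big\|\sqrt{p^j}-y^C\big\|^2\\
&\le2\alpha(1+\ln n)\sum_j\min_\ell\big\|\sqrt{p^j}-\sqrt{c^\ell}\big\|^2\\
&\le2\alpha(1+\ln n)\,\mathrm{OPT}.
\end{aligned}$$

Finally, (1) can be achieved with an absolute constant $\alpha$ in deterministic polynomial time, for arbitrary $k$ and $d$ (see [11], or Lemma 5 below). ■

The algorithm of [5] inherits this bound. It uses the same partition but outputs the centroids $c=|C|^{-1}\sum_{j\in C}p^j$. These are at least as good, because for every $q\in\Delta$,

$$\sum_{j\in C}\mathrm{KL}(p^j,q)=\sum_{j\in C}\mathrm{KL}(p^j,c)+|C|\,\mathrm{KL}(c,q).$$

## 4 Minimizing Maximum Distortion

Lemma 2 bounds the cost of each point separately, so it also handles the second objective.

**Theorem 4** *$\mathrm{MMC}_{\mathrm{KL}}$ can be approximated within $32(1+\ln\min(n,d))$ in polynomial time.*

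We use the farthest-first rule [9]: choose $k$ of the given points in turn, each as far as possible from those already chosen. If some $k$ balls of radius $R$ cover the points, then every point is within $2R$ of a chosen one. Otherwise there would be $k+1$ points at pairwise distance greater than $2R$, and two of them would share a ball. The idea of averaging coordinatewise maximizers, used next, comes from [5, Lemma 21].

**Proof:** By Lemma 1, the points $x^j=\sqrt{p^j}$ are covered by $k$ balls of radius $R=\sqrt{\mathrm{OPT}}$. Apply the farthest-first rule and assign each point to a nearest chosen point. Every cluster then has diameter at most $4R$.

Within a cluster, select for each coordinate a member that maximizes it. Let $y$ be the mean of the set of selected members, which has size at most $m=\min(n,d)$, and output $\widehat y$. Every member $x^j$ of the cluster satisfies $x^j\le m\,y$ and, by the triangle inequality, $\|x^j-y\|\le4R$. Lemma 2 gives $\mathrm{KL}(p^j,\widehat y)\le32(1+\ln m)\,\mathrm{OPT}$. ■

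## 5 Standard Tools

### 5.1 Euclidean Clustering

For completeness we prove the one result that both we and [5] import, in the constant-factor form that suffices. The argument is that of Gupta and Tangwongsan [10], with unoptimized constants.

**Lemma 5** *Euclidean $k$-means has a deterministic polynomial-time $166$-approximation.*

**Proof:** Let the points be $x^1,\dots,x^n$. For a list $S=(s^1,\dots,s^k)$ of input points, with repetitions allowed, let $F(S)=\sum_j\min_\ell\|x^j-s^\ell\|^2$. Let $O=(o^1,\dots,o^k)$ be such a list minimizing $F$. Then $F(O)$ is at most twice the $k$-means optimum. Indeed, replacing the mean $y$ of a cluster $C$ by its nearest member $z$ adds $|C|\,\|z-y\|^2$, which is at most the cost of $C$.

Start with the farthest-first list, for which $F(S)\le4nF(O)$. In each of $\lceil2k\ln(4n)\rceil$ rounds, make the best replacement of one entry of $S$ by an input point.

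To analyze a round, let $s^{\eta(a)}$ be an entry of $S$ nearest to $o^a$. There is an at most two-to-one map $\sigma:[k]\to[k]$ with $\sigma(a)\ne\eta(b)$ whenever $a\ne b$. To construct it, set $\sigma(a)=\eta(a)$ if $a$ is the only preimage of $\eta(a)$. The remaining $r$ indices have at most $r/2$ images under $\eta$. So at least $r/2$ indices lie outside the image of $\eta$, and we send at most two of the remaining indices to each.

Assign each $x^j$ to a nearest entry of $S$ and a nearest entry of $O$, at distances $u_j$ and $v_j$. Let $S_a$ be $S$ with entry $\sigma(a)$ replaced by $o^a$. In $S_a$, the points assigned to $o^a$ can use $o^a$. Any other point $x^j$ that loses its entry of $S$ is assigned to some $o^b$ with $b\neq a$. It can use $s^{\eta(b)}$, which is still present and lies within distance $v_j+(v_j+u_j)$. Each entry of $S$ is removed for at most two values of $a$, so

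$$\sum_{a\in[k]}\big(F(S_a)-F(S)\big)\le F(O)-F(S)+2\sum_j\big((u_j+2v_j)^2-u_j^2\big)\le41F(O)-\tfrac12F(S),$$

where we used $8uv\le u^2/2+32v^2$. The next list $S'$ therefore satisfies

$$F(S')-82F(O)\le\big(1-\tfrac1{2k}\big)\big(F(S)-82F(O)\big).$$

After the last round, $F(S)\le83F(O)$. Partition the points by their nearest entry of $S$. Replacing each entry by the mean of its cluster does not increase the cost. ■

### 5.2 Finite Precision

Like [5], we have treated square roots as exact. For rational inputs, rounding them affects only the constants.

If there are at most $k$ distinct inputs, output them. Otherwise, let all input denominators be at most $2^L$. Distinct points $x^j=\sqrt{p^j}$ are then at least $2^{-2L-1}$ apart. Two distinct inputs share an optimal center, so Lemma 1 gives $R:=\sqrt{\mathrm{OPT}}\ge2^{-2L-2}$ for either objective.

Round each $x^j$ *upward* to a rational vector $\tilde x^j$ of polynomial bit length with $\|\tilde x^j-x^j\|\le2^{-2L-2}/\sqrt n$, and run the algorithms on the $\tilde x^j$. Since $x^j\le\tilde x^j$, the hypothesis of Lemma 2 still holds. By the triangle inequality, the left side of (1) is at most $(2\sqrt\alpha+1)^2R^2$, and the distance bound $4R$ in Theorem 4 becomes at most $9R$. All remaining computations, including that of $\widehat y$, are rational. Both logarithmic guarantees therefore hold with polynomial bit complexity.
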